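# Lifted path constraints and the number of facets of the cardinality constrained multi-cycle polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cardinality Constrained Multi-cycle Problem (CCMcP) asks for a maximum-weight packing of directed cycles with at most $K$ vertices each. Mak-Hau presented three classes of path constraints as facets of its polytope $P_{n,K}$ on the complete digraph with $n$ vertices. For $K\ge3$ and $n\ge K+2$, we place all three in one much larger family and give necessary and sufficient conditions for its members to be facet-defining. In the same range, we characterise all facets that strengthen the path constraint of the arc formulation with coefficients 0 and 1. It follows that the third known class is facet-defining only for $K\le4$, and we give a facet that replaces it. Finally, we prove that $P_{n,K}$ has $n^{\Theta(n^2)}$ facets whenever $3\le K\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The three earlier classes have at most $3n^{K+1}$ members.

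*Keywords:* integer programming, polyhedral analysis, lifting, cardinality constrained cycles, kidney exchange

## 1. Introduction

We begin with the problem itself. Let $V$ be the vertex set of an arc-weighted digraph, let $n=|V|$, and let $2\le K\le n$. A solution of the CCMcP is a possibly empty set of vertex-disjoint directed cycles, each with at most $K$ vertices. The aim is to maximise the weight of the arcs used. We study the convex hull $P_{n,K}$ of the arc incidence vectors of solutions on the complete digraph. The polytope of any other digraph on $V$ is a face of it.

### 1.1 Kidney exchange

In a kidney exchange, a vertex is a patient with a willing but incompatible donor. An arc $(u,v)$ means that the donor of $u$ can give to the patient of $v$. The operations in a cycle are performed together, which limits its length. Selecting the exchanges is thus a CCMcP, and it is NP-hard for every fixed $K\ge3$ [1].

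### 1.2 Solution methods

The arc and cycle formulations are due to Roth et al. [2] and Abraham et al. [1]. Dickerson et al. [3] gave compact position-indexed models. Barkel et al. [4] survey and compare these and later methods. Our subject is the polyhedral structure of the arc formulation.

### 1.3 Related polyhedral studies

The closest work is that of Mak-Hau [5], whose Theorems 3–5 state that Constraints (3)–(5) below are facet-defining. Lam and Mak-Hau [6] added further constraints, polyhedral results and separation algorithms. We have not compared their constraints with ours one by one, and individual members of our family may appear there. Our claims concern the general criteria, the classification and the count.

Several ingredients come from neighbouring problems. Adding all forward arcs to an infeasible path gives the tournament constraints of Ascheuer et al. [7]. Balas and Fischetti [8] studied the liftings of cycle constraints for the Asymmetric Travelling Salesman Problem. Our layers are taken from the jump constraints for hop-constrained paths; see Dahl and Gouveia [9] and Stephan [10].

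Every $d$-dimensional 0/1-polytope has $d^{O(d)}$ facets [11], and Bárány and Pór [12] showed by a random construction that this order is attained. The polytope $P_{n,2}$ is a matching polytope, with $2^{O(n)}$ facets, and $P_{n,n}$ is the assignment polytope, with at most $n^2$.

### 1.4 Contributions and outline

Throughout, $K\ge3$. In Section 2 we introduce *core constraints*, which are built on paths with $m\le K$ arcs. We determine exactly when they define facets, for $m<K<n$ in Theorem 1 and for $m=K\le n-2$ in Theorem 2. These results contain Theorems 3 and 4 of [5] and correct its Theorem 5. For $n\ge K+2$, Theorem 3 characterises all facet-defining 0/1 strengthenings of the path constraint.

In Section 3 we prove that $P_{n,K}$ has $n^{\Theta(n^2)}$ facets for $K\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed. Up to the constant in the exponent, no 0/1-polytope of the same dimension has more. Section 4 lists open questions.

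## 2. Path constraints for the CCMcP

### 2.1 The arc formulation

We give each vertex a loop, with $x_{vv}=1-\sum_{u\ne v}x_{vu}$. From now on, an *arc* is any element of $V\times V$, and a *solution* is a permutation of $V$ whose cycles have at most $K$ vertices. When we describe a solution, unmentioned vertices use their loops. We write $x(S)=\sum_{e\in S}x_e$. A *minimal cardinality-violation path* (MVP) is a simple path with $K$ arcs.

**Model 1** (Roth et al. [2], written with loops). Maximise the total weight over $x\in\{0,1\}^{V\times V}$ subject to

$$\sum_{u}x_{uv}=\sum_u x_{vu}=1\qquad\text{for all }v\in V,\tag{1}$$

$$x(\pi)\le K-1\qquad\text{for all MVPs }\pi.\tag{2}$$

Number the vertices of a path $0,1,2,\dots$. The three classes of [5] are

$$\sum_{0\le u<v\le K-1}x_{uv}-x_{K-1,0}\le K-2,\tag{3}$$

$$\sum_{0\le u<v\le K}x_{uv}\le K-1,\tag{4}$$

$$\sum_{u=0}^{K-1}x_{u,u+1}+\sum_{u=0}^{K-2}x_{u,u+2}+\sum_{u=2}^{K-1}x_{u,u-1}\le K-1.\tag{5}$$

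### 2.2 Polyhedral preliminaries and cores

A *$k$-matching* is a set of $k$ arcs with distinct tails and distinct heads. Its components are paths and cycles. To *close* a path is to add the arc from its last vertex to its first.

A *potential* is a vector of the form $(p_u+q_v)_{u,v\in V}$. It takes the same value on all permutations. For any vertex $z$, we can *normalise $c$ at $z$*, that is, subtract a potential so that $c$ vanishes on all arcs meeting $z$. A valid constraint is *non-trivial* if some permutation violates it. A solution is *tight* if it satisfies the constraint with equality.

**Proposition 1** (see [5] for part (a)).

(a) *The affine hull of $P_{n,K}$ is given by (1), so its dimension is $(n-1)^2$.*

(b) *A non-trivial valid constraint $bx\le b_0$ is facet-defining if every vector $c$ that is constant on the tight solutions is a multiple of $b$ plus a potential.*

(c) *Such a constraint is not facet-defining if $bx+x_e\le b_0$ is valid for some arc $e$.*

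*Proof.* Let $c$ be constant on all solutions and normalised at $z$. Comparing the identity with the cycle $(u,z)$ gives $c_{uu}=0$. The cycle $(u,v,z)$ then gives $c_{uv}=0$. This proves (a).

By (a), the affine hull contains every permutation. A non-trivial constraint therefore defines a proper face, and (b) is the usual indirect facet criterion.

In (c), the face lies in the proper face $x_e=0$. If it were a facet, then $b_0-bx=\mu x_e$ would hold on the affine hull for some $\mu\ge0$. No permutation could then violate the constraint. □

**Definition 1.** Let $W\subseteq V$ have $m+1\ge2$ vertices, including distinct vertices $s$ and $t$. The arcs in $(W\setminus\{t\})\times(W\setminus\{s\})$ are called *inner*. A set $G$ of inner arcs is a *core of length $m$* if it contains an $m$-matching and each of its $m$-matchings is a path, necessarily from $s$ to $t$. A core is *maximal* if adding any further inner arc destroys this property.

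Given a core, number $W=\{0,\dots,m\}$ along one such path $\pi=\{a_1,\dots,a_m\}$, where $a_k=(k-1,k)$. Thus $s=0$ and $t=m$. The *exchange digraph* $D$ has vertices $1,\dots,m$, and an arc $j\to k$ whenever $j\ne k$ and $(j-1,k)\in G$.

The $m$-matchings of $G$ correspond to families of disjoint cycles of $D$: for each arc $j\to k$ of the family, replace $a_j$ by $(j-1,k)$. Likewise, a path $j_1\to\dots\to j_r$ in $D$, with $r\ge1$, gives the $(m-1)$-matching

$$M_{j_1\dots j_r}=\bigl(\pi\setminus\{a_{j_1},\dots,a_{j_r}\}\bigr)\cup\{(j_1-1,j_2),\dots,(j_{r-1}-1,j_r)\}.$$

**Lemma 1.** *Let $G$ be a core of length $m$.*

(i) *$D$ has no cycle of even length.*

(ii) *If $c(M)=c_0$ for all $(m-1)$-matchings $M\subseteq G$, then $c$ has a constant value $\lambda$ on $G$, and $c_0=(m-1)\lambda$.*

*If $G$ is maximal, the following also hold.*

(iii) *If $D$ has no path from $k$ to $j$, then it contains the arc $j\to k$.*

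(iv) *For each inner arc $e\notin G$, there is an $(m-1)$-matching $M\subseteq G$ such that $M\cup\{e\}$ consists of an $s$–$t$ path and at least one cycle.*

*Proof.* (i) An exchange along an even cycle changes the sign of the cyclic permutation $\pi\cup\{(t,s)\}$, so its result is not a path.

(ii) The matchings $M_k$ show that all $a_k$ have the same coefficient $\lambda$ and that $c_0=(m-1)\lambda$. The matchings $M_{jk}$ then give $c_{j-1,k}=\lambda$.

(iii) Adding $j\to k$ creates no cycle in $D$, and hence no new $m$-matching.

(iv) This restates maximality. □

**Proposition 2.** *The following are maximal cores on $\{0,\dots,m\}$.*

(a) *The set $G_\prec=\{(j-1,k):j\preceq k\}$, for any linear order $\prec$ on $\{1,\dots,m\}$.*

(b) *The set $G^*$ consisting of all arcs $(u,u+1)$ and $(u,u+2)$, and all arcs $(u,v)$ with $1\le v<u\le m-1$ and $u-v$ odd.*

*Proof.* (a) Here $D$ is an acyclic tournament. So $\pi$ is the only $m$-matching, and any new arc creates a 2-cycle in $D$.

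(b) The arcs of $D$ are $j\to j+1$, and $k\to j$ for $k-j$ positive and even. Upward steps have size one, so every cycle has the form $j\to j+1\to\dots\to k\to j$. The corresponding exchange replaces the segment $j-1,j,\dots,k$ of $\pi$ by

$$j-1,\ j+1,\ j+3,\ \dots,\ k-1,\ j,\ j+2,\ \dots,\ k.$$

Disjoint cycles alter arc-disjoint segments, so every $m$-matching is a path.

It remains to show that every new arc creates an even cycle. Let $j<k$.

- If $k-j$ is odd, the arc $k\to j$ closes the even cycle through $j,\dots,k$.
- If $k-j$ is even, the arc $j\to k$ creates a 2-cycle.
- If $k-j\ge3$ is odd, the arc $j\to k$ creates the cycle $j\to k\to j+1\to j+2\to j$. □

### 2.3 Polyhedral results for core constraints

**Definition 2.** Let $n\ge K+1$, let $G$ be a core of length $m\le K$, and put $O=V\setminus W$.

If $m<K$, let $h=K-m$ and partition $O$ into non-empty *layers* $L_1,\dots,L_h$. Put $L_0=\{t\}$ and $L_{h+1}=\{s\}$. The set of *jumps* is

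$$J=\bigcup_{q\ge p+2}L_p\times L_q.$$

If $m=K$, put $J=\emptyset$. In both cases, the *core constraint* is

$$x(G)-x(J)\le m-1.\tag{6}$$

**Lemma 2.** *Constraint (6) is valid and non-trivial.*

*Proof.* Every solution has $x(G)\le m$. Equality means that it contains an $s$–$t$ path through all of $W$, which is impossible if $m=K$. If $m<K$, the cycle containing this path returns from $L_0$ to $L_{h+1}$ in at most $h$ arcs, so one of these is a jump.

The constraint is violated by a Hamiltonian cycle that follows $\pi$ and then visits $O$, layer by layer if $m<K$. □

**Theorem 1.** *Let $K\ge3$, $n\ge K+1$ and $1\le m\le K-1$. For every choice of layers, Constraint (6) is facet-defining for $P_{n,K}$ if and only if $G$ is maximal.*

*Proof.* Necessity follows from Lemma 2 and Proposition 1(c).

Let $G$ be maximal, and let $cx=c_0$ on all tight solutions. Choose $z_p\in L_p$ for $0\le p\le h+1$. By subtracting a potential, first on $O$ and then on $W$, we may assume that

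- $c_{v,z_1}=c_{vv}=0$ for $v\in O$;
- $c_{u,z_h}=0$ for $u\in W\setminus\{t\}$, and $c_{t,z_1}=0$;
- $c_{z_1,u}=0$ for $u\in W\setminus\{s\}$, and $c_{z_h,s}=0$.

**Step One: arcs within $O$ that are not jumps.** The cycle $\pi\cup\{(t,s)\}$ is tight. It stays tight if we add a jump-free cycle in $O$ with at most $K$ vertices, so all such cycles have weight zero. Hence so does every jump-free path in $O$ that starts at $z_1$ and has at most $K$ vertices, as we see by closing it.

For $1\le p\le h$, each $u\in L_p$ is the end of such a path $Q$ with at most $\max(p,2)\le K-1$ vertices. Every initial segment of $Q$ has weight zero, and so does every arc of $Q$. An arc $(u,v)$ within $O$ that is not a jump either extends $Q$ or closes a final segment of it. In both cases $c_{uv}=0$.

**Step Two: the other arcs that are neither inner nor jumps.** Let $0\le u<m$. The matching $M_{u+1}$ consists of the paths $(0,\dots,u)$ and $(u+1,\dots,m)$. Close the second path. Every feasible jump-free return from $u$ to $s$, directly or through $O$, now gives a tight solution. All these returns have the weight of $(u,z_h,s)$, which is zero.

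- The direct return gives $c_{us}=0$.
- For $v\in L_p$ with $1\le p<h$, the return $(u,v,z_{p+1},\dots,z_h,s)$ gives $c_{uv}=0$. Its cycle has at most $m+h=K$ vertices.
- Let $v\in L_h\setminus\{z_h\}$. For $u=s$, the 3-cycle $(s,v,z_h)$ gives $c_{sv}=0$, and the 2-cycle $(s,v)$ gives $c_{vs}=0$. The return $(u,v,s)$ then gives $c_{uv}=0$ for every $u<m$.

Now reverse all arcs and the order of the layers. The same argument gives $c_{tu}=c_{vu}=0$ for $u\in W\setminus\{s\}$ and $v\in O$, and $c_{tv}=0$ for $v\in L_1$. Thus $c$ vanishes except on inner arcs and jumps.

**Step Three: the core.** An $(m-1)$-matching $M\subseteq G$ misses one tail $i\in W\setminus\{t\}$ and one head $j\in W\setminus\{s\}$. Since $|W|\le K$, the set $M\cup\{(i,s),(t,j)\}$ is a tight solution. Hence $c(M)=c_0$. By Lemma 1(ii), $c=\lambda$ on $G$ and $c_0=(m-1)\lambda$.

**Step Four: jumps.** Let $(u,v)\in L_p\times L_q$ be a jump. Return from the end of $\pi$ along

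$$z_0,\dots,z_{p-1},u,v,z_{q+1},\dots,z_{h+1}.$$

This route skips a layer, so the cycle has at most $K$ vertices. It is tight, and therefore $c_{uv}=-\lambda$.

**Step Five: inner arcs $e\notin G$.** Take $M$ from Lemma 1(iv). The $s$–$t$ path in $M\cup\{e\}$ has at most $m$ vertices. Returning through $z_1,\dots,z_h$ thus gives a tight solution, and $c_e=0$.

The theorem follows from Proposition 1(b). □

**Theorem 2.** *Let $K\ge3$ and $n\ge K+2$, and let $G$ be a core of length $K$. The constraint $x(G)\le K-1$ is facet-defining for $P_{n,K}$ if and only if $G$ is maximal, at least two of its arcs leave $s$, and at least two enter $t$.*

*Proof.* Fix $z\in O$. Maximality is necessary as before.

Suppose that $a_1$ is the only arc of $G$ leaving $0$. A $K$-matching of $G\cup\{(z,1)\}$ that uses $(z,1)$ then avoids the vertex $0$. Renaming $z$ as $0$ turns it into a $K$-matching of $G$, so it is a path. Hence $x(G)+x_{z1}\le K-1$ is valid, and Proposition 1(c) applies. The condition at $t$ is symmetric.

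For sufficiency, let $cx=c_0$ on all tight solutions, with $c$ normalised at $z$. Inserting $z$ into an arc gives the following rule.

> **(I)** If a tight solution uses the loop at $z$, and an arc $e\notin G$ lies on one of its cycles with at most $K-1$ vertices, then $c_e=0$.

A $(K-1)$-matching $M\subseteq G$ splits $W$ into cycles and exactly two paths, where a single vertex counts as a path. Closing both paths gives a tight solution, and by validity the closing arcs are not in $G$. By (I), the loops in $O$ have coefficient zero. If $\delta(M)$ denotes the total weight of the two closing arcs, then

$$c(M)+\delta(M)=c_0.\tag{7}$$

**Step One.** Applying (I) to the closures of the matchings $M_k$ gives

$$c_{u0}=0\quad(0\le u\le K-2),\qquad c_{Ku}=0\quad(2\le u\le K).$$

**Step Two: $c_{K0}=0$.** The digraph $D$ has an arc $j\to k$ with $|j-k|\ge2$. Otherwise it would be acyclic by Lemma 1(i), and Lemma 1(iii) would supply an arc between $1$ and $3$.

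If $j<k$, then $(K,0)$ closes a path of $M_{jk}$ with $K+1-(k-j)\le K-1$ vertices.

If $j>k$, then $M_{jk}$ consists of the cycle $(k,\dots,j-1)$ and the paths $(0,\dots,k-1)$ and $(j,\dots,K)$. The arcs $(k-1,j)$ and $(K,0)$ join these paths into a cycle with at most $K-1$ vertices.

In both cases (I) applies.

**Step Three.** Let $M$ miss the tail of $a_i$ and the head of $a_j$. By (I), a closing arc can have a non-zero coefficient only if its path has $K$ vertices. The other path is then a single vertex.

- If that vertex is $0$, then $i=1$ and the long path is closed by $(K,j)$.
- If it is $K$, then $j=K$ and the long path is closed by $(i-1,0)$.
- Otherwise the long path is closed by $(K,0)$.

By Steps One and Two, $\delta(M)=0$ whenever $i\ne j$.

**Step Four: $c_{K1}=0$.** Since two arcs of $G$ leave $s$, the vertex $1$ has an out-neighbour in $D$.

*Case 1: the vertex $1$ also has an in-neighbour.* There is a path $j\to1\to i$, where $j\ne i$ by Lemma 1(i). As incidence vectors,

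$$M_{j1}+M_{1i}=M_{j1i}+M_1.$$

By (7) and Step Three, $\delta(M_1)=0$. But $\delta(M_1)=c_{00}+c_{K1}=c_{K1}$.

*Case 2: it has none.* By Lemma 1(iii), $1$ has an arc to every other vertex, and $D-1$ contains an arc $i\to l$. Consider $M=M_{1il}$.

If $l>i$, its paths are $(0,i,\dots,l-1)$ and $(1,\dots,i-1,l,\dots,K)$. The second has at most $K-1$ vertices, so (I) gives $c_{K1}=0$.

If $l<i$, then $M$ consists of a cycle and the paths $(0,i,\dots,K)$ and $(1,\dots,l-1)$. Adding $(K,1)$ and $(l-1,0)$ gives a tight solution. Since $c(M)=c_0$ by Step Three and $c_{l-1,0}=0$ by Step One, we again get $c_{K1}=0$.

Reversing all arcs gives $c_{K-1,0}=0$ as well.

**Step Five: inner arcs.** All closing arcs listed in Step Three now have coefficient zero. By (7) and Lemma 1(ii), $c$ is constant on $G$. For an inner arc $e\notin G$, take $M$ from Lemma 1(iv). Then $M\cup\{e,(K,0)\}$ is a tight solution, so $c_e=0$. Thus $c$ vanishes on $(W\times W)\setminus G$.

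**Step Six: arcs meeting $O\setminus\{z\}$.** Let $v,v'\in O\setminus\{z\}$. Each of the 2-cycles $(v,v')$, $(0,v)$ and $(K,v)$ can replace two loops in the closure of $M_1$ or $M_K$. By (I), their arcs have coefficient zero.

The vector $c'_{ij}=c_{ij}-c_{iv}-c_{vj}$ is normalised at $v$. Steps One to Five, with $v$ in place of $z$, give $c'_{u0}=c'_{Ku}=0$ for all $u\in W$. Hence $c_{uv}=c_{vu}=0$, and Proposition 1(b) completes the proof. □

**Corollary 1.** *Let $K\ge3$.*

(a) *Constraint (3) is facet-defining for $n\ge K+1$.*

(b) *For $n\ge K+2$, the constraints $x(G_\prec)\le K-1$ give $K!-2(K-1)!+(K-2)!$ distinct facets on each MVP. One of them is (4).*

(c) *For $n\ge K+2$, the constraint*

$$\sum_{u=0}^{K-1}x_{u,u+1}+\sum_{u=0}^{K-2}x_{u,u+2}+\sum_{\substack{1\le v<u\le K-1\\ u-v\text{ odd}}}x_{uv}\le K-1\tag{8}$$

*is facet-defining, and (5) is facet-defining if and only if $K\le4$.*

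*Proof.* For (a), apply Theorem 1 to $G_\prec$ with the natural order and $m=K-1$. The only jump is $(t,s)$.

For (b), Theorem 2 applies exactly when $1$ is not last and $K$ is not first in $\prec$. The facets are distinct because a potential that vanishes on all arcs meeting $z$ is zero.

For (c), apply Theorem 2 to $G^*$. Constraints (5) and (8) coincide for $K\le4$. For $K\ge5$, the term $x_{4,1}$ can be added to (5), so Proposition 1(c) applies. □

In particular, Theorem 5 of [5] does not hold as stated for $K\ge5$, and (8) repairs it.

### 2.4 All facet-defining 0/1 strengthenings of the path constraint

**Theorem 3.** *Let $K\ge3$ and $n\ge K+2$. Let $S\subseteq V\times V$ contain an MVP, and suppose that $x(S)\le K-1$ is valid. This constraint is facet-defining if and only if*

1. *no arc, including a loop, can be added to $S$ without losing validity; and*
2. *if $K=3$, then $S$ is not a 4-cycle.*

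*In that case, either $S$ is a $(K+1)$-cycle, or the constraint is equivalent under (1) to a core constraint with $m\in\{K-2,K-1,K\}$.*

*Proof.* A $K$-matching that is not a path has only components with at most $K$ vertices, so it extends to a solution. Validity therefore means that every $K$-matching in $S$ is a path. Condition 1 is necessary by Proposition 1(c), and we assume it from now on.

Let $\pi\subseteq S$ be an MVP on $W=\{0,\dots,K\}$, and put $O=V\setminus W$. Consider an arc $e\in S$ that is not inner.

- Suppose that $e$ shares its tail with an arc of $\pi$. Exchanging the two must give a path, so $e=(K-1,v)$ with $v\in O$.
- Likewise, if $e$ shares its head with an arc of $\pi$, then $e=(v,1)$ with $v\in O$.
- Otherwise $(\pi\setminus\{a_2\})\cup\{e\}$ is a $K$-matching. It must be a path, so $e=(K,0)$.

**[Case 1: $(K,0)\in S$.]** Apply the list to every MVP in the cycle $\pi\cup\{(K,0)\}$. Each vertex of the cycle is first in one of them and last in another, so $S$ contains no further arc.

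If $K=3$, the constraint is the sum of

$$x_{01}+x_{12}+x_{02}-x_{20}\le1\quad\text{and}\quad x_{23}+x_{30}+x_{20}-x_{02}\le1.$$

These are facets of type (3). They are different, since the 2-cycle $(0,1)$ is tight only for the first. Their sum is therefore not facet-defining.

If $K\ge4$, let $cx=c_0$ on the tight solutions, with $c$ normalised at some $z\in O$. Rule (I) holds with $S$ in place of $G$. Deleting two arcs of $S$ and closing the resulting paths gives a tight solution. Deleting the two arcs at a vertex leaves that vertex free to form a 2-cycle with any vertex of $O\setminus\{z\}$. Two vertices of $O\setminus\{z\}$ can also form a 2-cycle. By (I), $c$ vanishes on all loops and on all arcs meeting $O$.

If the deleted arcs $e,e'$ have no common vertex, both closing arcs have coefficient zero by (I). Hence $c_e+c_{e'}=c(S)-c_0$. Such pairs form the complement of a cycle of length at least five, which is connected and not bipartite. So $c$ equals $c_0/(K-1)$ throughout $S$.

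Deleting two adjacent arcs now shows that the remaining closing arcs have coefficient zero too. Every arc of $(W\times W)\setminus S$ is a closing arc, so Proposition 1(b) applies.

**[Case 2: $(K,0)\notin S$.]** Now

$$S=G\cup(X\times\{1\})\cup(\{K-1\}\times Y),$$

where $G$ is a core of length $K$ and $X,Y\subseteq O$. The sets $X$ and $Y$ are disjoint, since $S$ contains no $K$-cycle.

Call $0$, or $K$, a *leaf* if it meets only one arc of $G$. If $0$ is not a leaf, then $X=\emptyset$. Indeed, an arc $1\to k$ of $D$ and a vertex $v\in X$ would give the $K$-matching $M_{1k}\cup\{(v,1)\}$, which has paths starting at both $0$ and $v$. Symmetrically, $Y=\emptyset$ if $K$ is not a leaf.

*(2a) There is no leaf.* Then $S=G$ is a maximal core, and Theorem 2 applies.

*(2b) There is one leaf.* By symmetry let it be $K$, so that $X=\emptyset$. The arcs of $G$ with tails in $\{0,\dots,K-2\}$ form a core from $0$ to $K-1$. Extend it to a maximal core $G'$. Then $S$ is contained in

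$$S'=G'\cup\{(K-1,v):v\ne0\}.$$

By (1), $x(S')=x(G')+1-x_{K-1,0}$. So $x(S')\le K-1$ is a core constraint with $m=K-1$.

*(2c) There are two leaves.* The arcs of $G$ in $\{1,\dots,K-2\}\times\{2,\dots,K-1\}$ form a core from $1$ to $K-1$. Extend it to a maximal core $G'$. Partition the other vertices into layers $L_1\supseteq Y\cup\{K\}$ and $L_2\supseteq X\cup\{0\}$. Then $S$ is contained in

$$S'=G'\cup\{(K-1,v):v\notin L_2\}\cup\{(u,1):u\notin L_1\}.$$

By (1), $x(S')=x(G')+2-x(J)$. So $x(S')\le K-1$ is a core constraint with $m=K-2$.

In (2b) and (2c), Condition 1 forces $S=S'$, and Theorem 1 applies. □

If $S$ contains no MVP, validity means that it contains no $K$-matching, and the constraint holds for all permutations. Theorem 3 therefore covers every non-trivial facet with 0/1 coefficients and right-hand side $K-1$.

## 3. The number of facets of the CCMcP polytope

Let $f(n,K)$ be the number of facets of $P_{n,K}$. We construct a face with easily described solutions, give many constraints that are valid on it, and show that they lead to different facets of $P_{n,K}$.

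### 3.1 A face of the polytope

Our building block is a variant of the switching gadgets used in reductions to three-dimensional matching [13].

**Definition 3.** Take a rooted tree in which each edge $e$ *guards* its own vertex $v_e$ outside the tree, and in which some nodes are marked as *exits*. Its *selector* is the following digraph. Each exit has a loop. For each edge $e$, with parent end $\xi$ and child end $\eta$, there is a new vertex $q_e$, together with the cycles $(\xi,q_e)$ and $(\eta,v_e,q_e)$.

Suppose that disjoint cycles from this list cover all nodes and all vertices $q_e$. Each edge takes one of its ends, so exactly one node is left for a loop, and it must be an exit. By induction from the leaves, each edge takes the end farther from this exit. The guarded vertices left uncovered are thus exactly those on the path from the root to the exit. We call them *released*. Every exit gives exactly one such covering.

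**Definition 4.** Let $r\ge2$ and $N\ge1$. The indices range over $\alpha,\beta\in\{1,\dots,N\}$, $g,i\in\mathbb Z_r$ and $l\in\{1,\dots,r\}$. The digraph $H$ has vertices $u_{\alpha,i}$, $v_{\beta,i}$, $w_{g,i}$, $y_i$, $z_l$ and $\omega$, together with four disjoint selectors.

In the first three selectors, the tree consists of legs of $r$ edges joined at the root, and the exits are the far ends of the legs. In the first, leg $\alpha$ guards the vertices $u_{\alpha,i}$. In the second, leg $\beta$ guards the $v_{\beta,i}$. In the third, leg $g$ guards the $w_{g,i}$. The fourth tree is a path that guards $z_1,\dots,z_r$ in order from the root, and all its nodes are exits.

The *tiles* are the cycles listed for the selectors, together with:

- the loops at all $u_{\alpha,i}$, all $v_{\beta,i}$ and $\omega$;
- the cycles $(w_{g,i},u_{\alpha,i},v_{\beta,i+g})$ and $(w_{g,i},y_i)$;
- the cycles $(z_l,y_i)$ for $i\ne0$, and $(z_l,y_i,\omega)$ for $i\in\{0,1\}$.

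The arcs of $H$ are the arcs of its tiles. The vertices $w_{g,i}$ and $z_l$ are called *hubs*.

Replace each hub by a path with $K-2$ vertices, entered at its first vertex and left at its last. The resulting digraph has

$$n_0=6Nr+K(r^2+r)+r+5$$

vertices. For $n\ge n_0$, add $n-n_0$ vertices that have only loops. Let $F$ be the face of $P_{n,K}$ on which all arcs outside this digraph, including absent loops, are zero.

**Lemma 3.** *The solutions in $F$ correspond bijectively to the tuples $(\gamma,I,\varphi,\kappa)$, where*

- *$\gamma=(\alpha,\beta,g)$ and $I\subseteq\mathbb Z_r$;*
- *$\varphi:I\to\{1,\dots,|I|\}$ is a bijection;*
- *$\kappa\in\{0,1\}$, with $\kappa=1$ allowed only if $1\in I$ and $0\notin I$.*

*Proof.* A cycle of $H$ with $k$ vertices, $j$ of them hubs, expands to one with $k+j(K-3)$ vertices. So all tiles are feasible, and a feasible cycle through a hub has $k\le3$. We check that every feasible cycle is a tile.

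Once the hubs are deleted, the only non-loop arcs outside the selectors run from $u$-vertices to $v$-vertices, or into $\omega$. None of them lies on a cycle. Within a selector, the blocks of the underlying graph are the listed cycles, so there are no others.

Let $w_{g,i}$ be guarded by an edge $e$ with child end $\eta$. Its out-neighbours are $q_e$, $y_i$ and the $u_{\alpha,i}$. Its in-neighbours are $\eta$, $y_i$ and the $v_{\beta,i+g}$. The only arcs from the first set to the second are $(q_e,\eta)$ and the arcs $(u_{\alpha,i},v_{\beta,i+g})$. For a hub $z_l$, the corresponding arcs are $(q_e,\eta)$, $(y_0,\omega)$ and $(y_1,\omega)$. Thus all 3-cycles through hubs are tiles. The 2-cycles through hubs use a vertex $y_i$ and are tiles too.

A solution is therefore a partition of $H$ into tiles. The selectors release one leg $\alpha$, one leg $\beta$, one leg $g$, and $z_1,\dots,z_k$ for some $k\ge0$. Let $I$ be the set of those $i$ for which $(w_{g,i},u_{\alpha,i},v_{\beta,i+g})$ is used.

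For $i\notin I$, the tile $(w_{g,i},y_i)$ is forced, as are the loops at $u_{\alpha,i}$ and $v_{\beta,i+g}$. The vertices $y_i$ with $i\in I$ must be paired with $z_1,\dots,z_k$, which defines $\varphi$. If $0\in I$, the tile of $y_0$ uses $\omega$. Otherwise the tile of $y_1$ may use $\omega$, provided that $1\in I$, and $\kappa$ records this choice. Conversely, every tuple gives a partition into tiles. □

We denote these solutions by $X(\gamma,I,\varphi,\kappa)$.

### 3.2 Ranking constraints and the count

A *ranking* $\sigma$ assigns to each $\gamma$ a bijection $\sigma_\gamma:\mathbb Z_r\to\{1,\dots,r\}$ with $\sigma_\gamma(0)<\sigma_\gamma(1)$. A set $I$ is *initial* for $\gamma$ if $\sigma_\gamma(I)=\{1,\dots,|I|\}$. The next constraint is modelled on the greedy inequalities of Edmonds [14].

**Lemma 4.** *For every ranking $\sigma$, the following constraint is valid for $F$:*

$$\sum_{\gamma=(\alpha,\beta,g)}\sum_i\sigma_\gamma(i)\,x_{u_{\alpha,i},v_{\beta,i+g}}-\sum_{l}\sum_i l\,x_{z_l,y_i}-x_{y_1,\omega}\ge0.\tag{9}$$

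*Proof.* An arc $(u_{\alpha,i},v_{\beta,j})$ determines both $i$ and $\gamma=(\alpha,\beta,j-i)$. At $X(\gamma,I,\varphi,\kappa)$, the left-hand side is therefore

$$\sum_{i\in I}\sigma_\gamma(i)-\sum_{l=1}^{|I|}l-\kappa.$$

The difference of the two sums is zero if $I$ is initial, and at least one otherwise. If $\kappa=1$, then $I$ is not initial. □

**Theorem 4.** *Let $K\ge3$, $r\ge2$, $N\ge1$ and $n\ge6Nr+K(r^2+r)+r+5$. Then*

$$(r!/2)^{N^2r-r+1}\le f(n,K)\le(\mathrm en)^{n(n-1)}.$$

*Consequently, for fixed $0<\varepsilon<1$ and uniformly for $3\le K\le n^{1-\varepsilon}$,*

$$n^{(\varepsilon/72-o(1))n^2}\le f(n,K)\le n^{(1+o(1))n^2}.$$

*Proof.* **Lower bound.** There are $N^2r$ triples $\gamma$. Choose distinct triples $\gamma_1,\dots,\gamma_{r-1}$, and fix their bijections so that

$$\sigma_{\gamma_k}(0)=k,\qquad\sigma_{\gamma_k}(1)=k+1.$$

There are $(r!/2)^{N^2r-r+1}$ ways to complete the ranking. We assign a different facet to each.

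Write $X_{\gamma,i}$ for the solution with triple $\gamma$, $I=\{i\}$ and $\kappa=0$. Put $X^*=X_{\gamma_1,1}$. Equality in (9) defines a face $F_\sigma$ of $F$, and hence of $P_{n,K}$. It does not contain $X^*$, where (9) has slack one. A face is the intersection of the facets containing it, so some facet of $P_{n,K}$ contains $F_\sigma$ but not $X^*$.

Let $\psi\ge0$ define this facet, with $\psi$ affine. Summing its coefficients tile by tile gives numbers $A_\gamma$, $B_{\gamma,i}$, $C_{i,l}$ and $E_l$ such that

$$\psi\bigl(X(\gamma,I,\varphi,\kappa)\bigr)=A_\gamma+\sum_{i\in I}\bigl(B_{\gamma,i}+C_{i,\varphi(i)}\bigr)-\kappa E_{\varphi(1)}.$$

The last term is absent when $\kappa=0$. The terms arise as follows.

- $A_\gamma$ is the value at $I=\emptyset$.
- $B_{\gamma,i}$ accounts for replacing $(w_{g,i},y_i)$ and two loops by a 3-cycle.
- $C_{i,l}$ accounts for moving the fourth exit from depth $l-1$ to depth $l$, and for pairing $y_i$ with $z_l$ as when $\kappa=0$.
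- $-E_l$ accounts for inserting $\omega$ into $(z_l,y_1)$.

Solutions with $I$ initial and $\kappa=0$ lie in $F_\sigma$, whatever $\varphi$ is. Taking $I=\emptyset$ gives $A_\gamma=0$. Taking $I=\mathbb Z_r$ and exchanging two values of $\varphi$ gives

$$C_{i,l}+C_{i',l'}=C_{i,l'}+C_{i',l}.$$

Hence $C_{i,l}=\mu_i-\tau_l$ for suitable numbers $\mu_i$ and $\tau_l$. Comparing consecutive initial sets gives $B_{\gamma,i}+\mu_i=\tau_{\sigma_\gamma(i)}$. Thus

$$\psi\bigl(X(\gamma,I,\varphi,\kappa)\bigr)=\sum_{i\in I}\tau_{\sigma_\gamma(i)}-\sum_{l=1}^{|I|}\tau_l-\kappa E_{\varphi(1)}.\tag{10}$$

For $1\le k<r$, take $\gamma=\gamma_k$ and $I=\{i:\sigma_\gamma(i)<k\}\cup\{1\}$, with $\varphi(1)=1$ and $\kappa=1$. This solution lies in $F_\sigma$, so (10) gives $\tau_{k+1}-\tau_k=E_1$. In particular, $E_1=\psi(X^*)>0$. Applying (10) once more,

$$\frac{\psi(X_{\gamma,i})}{\psi(X^*)}=\sigma_\gamma(i)-1\qquad\text{for all }\gamma\text{ and }i.$$

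On $P_{n,K}$, a facet determines $\psi$ up to a positive factor. It therefore determines $\sigma$, and different rankings give different facets.

**Upper bound.** A bound of this order is known for all 0/1-polytopes [11]. We include a short proof that identifies a face by a sum of its generators, in the manner of Graham et al. [15].

Choose $d=(n-1)^2$ affinely independent vertices of a facet. Their average lies in its relative interior, so their sum determines the facet. The sum is a non-negative integer matrix with all row sums equal to $d$. The number of such matrices is

$$\binom{d+n-1}{n-1}^{n}=\binom{n(n-1)}{n-1}^{n}\le(\mathrm en)^{n(n-1)}.$$

**Asymptotics.** Take $r=\lfloor\sqrt{n/(K\ln n)}\rfloor$ and the largest admissible $N$. Then $K(r^2+r)=o(n)$, so $Nr=(1/6-o(1))n$. Also $\ln r\ge(\varepsilon/2-o(1))\ln n$. The logarithm of the lower bound is

$$(1-o(1))N^2r^2\ln r\ge(\varepsilon/72-o(1))\,n^2\ln n.\qquad\square$$

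## 4. Future research directions

Theorems 1–3 reduce the facet question to a combinatorial property of cores, but we do not list all maximal cores. A structural description of them would be useful. So would separation algorithms for (6), whose computational value we have not tested.

The facets counted in Theorem 4 are shown to exist, but their coefficients are not all given explicitly. The best constant in the exponent is not determined, and neither is the order of $\ln f(n,K)$ when $K=n^{1-o(1)}$ and $K<n$.

The cycle and chain polytope of [5] has the CCMcP polytope of its patient–donor pairs as a face, so our lower bound carries over to it. Lifting the core constraints to its chain variables is a natural next step.
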